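# Universality of the Space of Explanations with a Fixed Number of Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract**

The space of explanations $SF_r(T)$ of a stochastic matrix $T$ of rank $r$ consists of its factorisations through a hidden variable with $r$ states, up to relabelling of the states. Mond, Smith and van Straten proved that for $r=3$ it is homotopy-equivalent to a circle or a finite set. We show that one more state changes the picture completely.

**Theorem 0.1** *Every finite simplicial complex of dimension at most 2 is homotopy-equivalent to $SF_4(T)$ for some stochastic matrix $T$ of rank 4 with 8 rows. In particular, every finitely presented group is the fundamental group of the space of tetrahedra sandwiched between two convex polyhedra in $\mathbb R^3$. There is a complex of dimension 3 which is not homotopy-equivalent to any $SF_4(T)$.*

Let $u(r)$ be the largest $k$ such that every finite complex of dimension at most $k$ is homotopy-equivalent to some $SF_r(T)$. Thus $u(4)=2$.

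**Theorem 0.2** *There is an absolute constant $c>0$ such that $cr^2\le u(r)\le r(r-3)/2$ for all $r\ge4$.*

The upper bounds come from

**Theorem 0.3** *If $r\ge3$, then $SF_r(T)$ is homotopy-equivalent to a compact smooth manifold, possibly with boundary, of dimension $r^2-3r+1$.*

Each non-empty homotopy-type that occurs in rank $r$ does so on an open set of positive matrices of rank $r$.

**Key words:** Stochastic matrices, hidden variables, nested polytopes, universality, sorting networks

## 1 Introduction

Let $X$ and $Y$ be random variables taking $n$ and $m$ values, and let $T$ be the $n\times m$ matrix of conditional probabilities of $Y$ given $X$. It is *stochastic*: its rows are probability vectors. A third variable with $r$ states, given which $X$ and $Y$ are independent, amounts to a factorisation $T=PQ$ into stochastic matrices of sizes $n\times r$ and $r\times m$. The smallest conceivable $r$ is the rank of $T$. For this $r$, the space of all such pairs $(P,Q)$, divided by the symmetric group $S_r$, is $SF_r(T)$.

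Mond, Smith and van Straten [8] posed the problem of finding the homotopy-type of this space. They identified it with a space of simplices sandwiched between two polytopes, and solved the problem for $r\le3$. Kubjas, Robeva and Sturmfels [6] later used their analysis to describe the model with three hidden states by inequalities. For general $r$, Theorem 3.12 of [8] says that the cohomology vanishes above degree $r^2-3r+1$. Remark 3.9 there suggests that the space should have the homotopy-type of a complex of that dimension. Theorem 0.3 confirms this in a stronger form.

The closest precedent for Theorems 0.1 and 0.2 is the universality theorem of Shitov [11], of which Dobbins, Holmsen and Miltzow [3] gave a geometric proof. It realises bounded real varieties as spaces of non-negative factorisations, up to rational equivalence. That equivalence is finer than ours, but the number of hidden states grows with the length of the defining equations. Shitov also points out that his theorem leaves open the case where this number equals the rank, which Vavasis [12] had shown to be NP-hard. Here the number of hidden states equals the rank, and it depends only on the *dimension* $k$ of the space to be realised. Four states suffice for $k=2$, and in general the number needed is of order $\sqrt k$.

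### 1.1 Consequences for statistics

Suppose that a contingency table is fitted exactly by the latent class model with $r$ classes, and that its row-normalisation $T$ has rank $r$. Then the set of maximum likelihood estimates, modulo relabelling, is $SF_r(T)$. With three classes, this set can do nothing worse, up to homotopy, than break into pieces or form a loop. With four classes it can have any finitely presented fundamental group, even when one of the observed variables has only eight values.

Proposition 2.4 shows that this happens for tables without zeros, and survives all small perturbations within the model. By Corollary 5.4, no algorithm can decide from the table whether the set of estimates is simply connected. The other observed variable has many values in our examples, and we do not estimate how many.

### 1.2 Where does the topology come from?

Consider a simplex whose vertices touch the outer polytope and whose facets touch the inner one. Suppose that these $2r$ contacts impose linearly dependent conditions on its motion, as in the Cevian configuration of [8]. Then the nearby sandwiched simplices are governed by a single inequality of second order. It compares a fixed quadratic form with a sum of convex functions, one for each facet, which record the shape of the inner polytope. We choose these functions so that they almost cancel the quadratic form along a subspace. What remains is an inequality
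$$f_1(\pi_1z)+\dots+f_r(\pi_rz)\ge0,$$
with fixed linear maps $\pi_i$ and essentially arbitrary functions $f_i$.

This is proved in Section 4, after preliminaries in Section 2 and the proof of Theorem 0.3 in Section 3. The remaining difficulty is that each $f_i$ sees only a small part of $z$. In Section 5 we overcome it in rank 4 by making one coordinate act as time. In Section 6 we overcome it in high rank by means of a sorting network.

## 2 Stochastic Factorisations and Stability

Throughout, $d=r-1$, complexes are finite and non-empty, $\simeq$ denotes homotopy-equivalence, and $J$ is the square matrix of ones. A non-empty space *occurs in rank $r$* (*with $n$ rows*) if it is homotopy-equivalent to $SF_r(T)$ for a stochastic matrix $T$ of rank $r$ (with $n$ rows).

For convex bodies $V,W\subset\mathbb R^d$, let $\tilde{\mathbf\Delta}_{V,W}$ be the space of ordered $d$-simplices $\Delta$ with $V\subset\Delta\subset W$. Let $\mathbf\Delta_{V,W}$ be its quotient by the free action of $S_r$. A stochastic matrix $T$ determines two nested cones: the one generated by its columns, and the non-negative part of its column space. If $V\subset W$ are their slices by the hyperplane $\sum x_i=1$, then $SF_r(T)$ is homeomorphic to $\mathbf\Delta_{V,W}$ ([8], Corollary 2.5).

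Conversely, let $v_1,\dots,v_m$ span $\mathbb R^r$, and let $w_1,\dots,w_n$ be non-zero row vectors spanning the dual space, with all $w_kv_l\ge0$. After rescaling the $w_k$, the matrix $T=(w_kv_l)$ is stochastic of rank $r$. The map $x\mapsto(w_kx)_k$ identifies the cone on the $v_l$ and the cone $\{x:w_kx\ge0\text{ for all }k\}$ with the two cones of $T$. Hence
$$SF_r(T)\cong\{A\in GL_r(\mathbb R): w_kA\ge0,\ A^{-1}v_l\ge0\text{ for all }k,l\}/\sim, \tag{1}$$
where $\sim$ allows permutation and positive rescaling of the columns of $A$.

We use two standard consequences of the triangulation, stratification and local triviality theorems of semi-algebraic geometry ([1], Chapter 5).

**(S1)** If $\gamma$ is a continuous semi-algebraic function with compact superlevel sets, then $\{\gamma\ge0\}\hookrightarrow\{\gamma\ge-\varepsilon\}$ is a homotopy-equivalence for all small $\varepsilon>0$.

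**(S2)** A semi-algebraic set is a finite union of connected smooth manifolds. In particular, a semi-algebraic $C^1$ function has finitely many critical values.

In the next two lemmas $B$ is a compact subset of a smooth manifold, and superlevel sets are taken inside $B$.

**Lemma 2.1** *Let $\gamma,\gamma'$ be continuous functions with $|\gamma-\gamma'|\le\varepsilon$ on $B$, and let $\{\gamma\ge-3\varepsilon\}$ lie in the interior of $B$. Suppose that along the flow of some $C^1$ vector field, the forward derivatives of $\gamma$ and $\gamma'$ are bounded below by a positive constant on $\{|\gamma|\le3\varepsilon\}$. Then $\{\gamma\ge0\}\simeq\{\gamma'\ge0\}$.*

**Proof** Consider the inclusions
$$\{\gamma\ge\varepsilon\}\subset\{\gamma'\ge0\}\subset\{\gamma\ge-\varepsilon\}\subset\{\gamma'\ge-2\varepsilon\}.$$
The flow deformation-retracts the third set onto the first, and the fourth onto the second. So the middle inclusion has a left and a right homotopy inverse. The flow also deformation-retracts the third set onto $\{\gamma\ge0\}$. □

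Let $\mathcal G$ be a family of $C^1$ functions which is compact in the $C^1$ norm on $B$, and put $S(\mathcal G)=\{x\in B:g(x)\ge0\text{ for all }g\in\mathcal G\}$. Call $\mathcal G$ *regular* if $S(\mathcal G)$ lies in the interior of $B$, and at each $x\in S(\mathcal G)$ some tangent vector $\xi$ satisfies $\xi g>0$ for all $g\in\mathcal G$ vanishing at $x$. For a single function, the last condition says that 0 is a regular value. The following is a form of a stability principle known in optimisation (cf. [4]).

**Lemma 2.2** *If $\mathcal G$ is regular, then $S(\mathcal G')\simeq S(\mathcal G)$ for every compact family $\mathcal G'$ sufficiently close to $\mathcal G$ in the Hausdorff metric of the $C^1$ norm. If a finite group of diffeomorphisms preserves $B$ and both families, the same holds for the quotients.*

**Proof** Let $\gamma,\gamma'$ be the pointwise minima of the two families. Since $\mathcal G$ is compact, a vector which works at $x$ extends to a field which works near $x$. A partition of unity, followed by averaging if there is a group, gives a smooth field $\xi$ with $\xi g(x)>0$ whenever $x\in S(\mathcal G)$ and $g(x)=0$.

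By compactness there is $\varepsilon>0$ such that $\{\gamma\ge-3\varepsilon\}$ lies in the interior of $B$, and $\xi g(x)\ge2\varepsilon$ whenever $\gamma(x)\ge-3\varepsilon$ and $g(x)\le5\varepsilon$. If $\mathcal G'$ is close enough to $\mathcal G$, then $|\gamma-\gamma'|\le\varepsilon$. Moreover, if $|\gamma(x)|\le3\varepsilon$ and $g'\in\mathcal G'$ attains the minimum at $x$, then $g'$ is close to some $g\in\mathcal G$ with $g(x)\le5\varepsilon$, so $\xi g'(x)\ge\varepsilon$. The forward derivative of a minimum is the least of the derivatives of the functions attaining it. Now apply 2.1. □

Suppose that 0 is interior to $V$ and $W$. Let $\mathcal X$ be the manifold of ordered simplices $(a_1,\dots,a_r)$ in $\mathbb R^d$ with 0 in their interior. Let $b_i$ be the linear form with $b_i(a_j)=1$ for all $j\ne i$, so that the simplex is $\{b_1\le1,\dots,b_r\le1\}$. Then $\tilde{\mathbf\Delta}_{V,W}$ is cut out of $\mathcal X$ by the family
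$$1-w(a_j)\quad(w\in W^\circ),\qquad 1-b_i(v)\quad(v\in V),$$
where $W^\circ$ is the polar body. The minimum $\gamma$ of this family has compact superlevel sets, and we take $B=\{\gamma\ge-1\}$. Call the pair $(V,W)$ *regular* if the family is regular. In that case 2.2 shows that the homotopy-type of $\mathbf\Delta_{V,W}$ is unchanged by Hausdorff-small perturbations of $V$ and $W$.

**Lemma 2.3** *Let $V\subset W$ be polytopes with 0 interior to $V$. For all small $\varepsilon>0$, the pair $V'=(1+\varepsilon)^{-1}V$, $W'=(1+\varepsilon)W$ is regular, and $\mathbf\Delta_{V',W'}\simeq\mathbf\Delta_{V,W}$.*

**Proof** We have $\tilde{\mathbf\Delta}_{V',W'}=\{\gamma\ge-\varepsilon\}$, so the equivalence follows from (S1), applied on the semi-algebraic quotient $\mathcal X/S_r$.

For regularity, it suffices by convexity to consider the finitely many functions given by the vertices of $V$ and $W^\circ$. Let $Z$ be the semi-algebraic set of points at which 0 is a convex combination of the differentials of those functions which attain the minimum. Divide $Z$ into finitely many connected manifolds, on each of which the same functions attain the minimum. On such a piece these functions all equal $\gamma$, so the restriction of $\gamma$ has zero differential. Thus $\gamma(Z)$ is finite. If $-\varepsilon\notin\gamma(Z)$, the separation theorem provides the required tangent vectors. □

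**Proposition 2.4** *If $K$ occurs in rank $r$ with $n$ rows, then for some $m$ there is a non-empty open subset of the space of $n\times m$ stochastic matrices of rank $r$, consisting of positive matrices $T$ with $SF_r(T)\simeq K$. It contains rational matrices.*

**Proof** By 2.3, $K\simeq\mathbf\Delta_{V,W}$ for a regular pair $V=\operatorname{conv}(v_1,\dots,v_m)$, $W=\{w_1\le1,\dots,w_n\le1\}$, with $V$ in the interior of $W$. Let $T$ be the row-normalisation of the positive matrix $(1-w_k(v_l))$. A nearby matrix of rank $r$ has a rank factorisation with nearby factors. Up to rescaling rows and columns, which does not affect (1), it therefore arises in the same way from nearby $v_l$ and $w_k$. So 2.2 applies. Rational $v_l$ and $w_k$ give rational matrices. □

## 3 The space of explanations is homotopy-equivalent to a manifold

In this section $r\ge3$. By 2.3 and 2.2, in proving Theorem 0.3 we may replace the two polytopes by convex bodies $V,W$ with smooth, positively curved boundaries, since such bodies are dense ([10], §3.4). We remain free to dilate $V$ slightly.

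Let $\mathcal X_W\subset\mathcal X$ be the manifold of simplices with all vertices on $\partial W$. It has dimension $r(d-1)$. On it define smooth functions $h_i=\max_{v\in V}b_i(v)$, and put $h=\max_ih_i$. As in [8], pushing vertices away from the origin deformation-retracts $\tilde{\mathbf\Delta}_{V,W}$ onto the compact set
$$X=\{\Delta\in\mathcal X_W:h(\Delta)\le1\}.$$
Let $\Sigma=\{h_1=\dots=h_r\}\subset\mathcal X_W$. We shall retract $X$ onto $X\cap\Sigma$. The next lemma refines Lemma 3.11 of [8].

**Lemma 3.1** *Let $\Delta\in\mathcal X_W$ and $I=\{i:h_i(\Delta)=h(\Delta)\}$. Suppose that $\sum_i\beta_i\,dh_i=0$ at $\Delta$, where $\beta_i=0$ for $i\notin I$. Then the numbers $\beta_1,\dots,\beta_r$ are all positive, all negative or all zero.*

**Proof** The body $h^{-1}V$ lies in $\Delta$. For $i\in I$ it touches the $i$-th facet at a point $p_i$. Since $\partial V$ is smooth, $p_i$ lies on no other facet, so $p_i=\sum_{j\ne i}p_{ij}a_j$ with all $p_{ij}>0$. The derivative of a support function is evaluation at the point of contact. Differentiating $b_i(a_j)=1$, we therefore obtain
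$$dh_i=h\,(db_i)(p_i)=-h\sum_{j\ne i}p_{ij}\,b_i(da_j).$$
The relation thus says that for each $j$,
$$\sum_{i\in I\setminus\{j\}}\beta_ip_{ij}b_i=\alpha_jw_j$$
for some scalar $\alpha_j$, where $w_j$ is the outward conormal to $\partial W$ at $a_j$.

Evaluate this on $a_j-a_i$, for $i\ne j$. The forms $b_l$ with $l\ne i,j$ vanish on this vector, and $b_i$ is positive on it. So is $w_j$, by strict convexity. Hence $\beta_i$ and $\alpha_j$ have the same sign ($+$, $-$ or 0) whenever $i\neq j$. As $r\ge3$, the lemma follows. □

**Proof of Theorem 0.3** By 3.1, at a point of $\Sigma$ no non-trivial relation among the $dh_i$ has coefficients summing to zero. So the equations $h_i=h_1$ cut out $\Sigma$ transversely, and $\Sigma$ is a manifold of dimension $r(d-1)-(r-1)=r^2-3r+1$.

*Step 1:* We construct a smooth vector field $\xi$ near $X$ such that

(a) off $\Sigma$, $\xi h_i<0$ whenever $h_i=h$;

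(b) near $X\cap\Sigma$, we have $\xi(h_i-h_j)=-(h_i-h_j)$ for all $i,j$, and $\xi$ vanishes on $\Sigma$.

At a point off $\Sigma$ the $dh_i$, $i\in I$, are independent by 3.1, so (a) can be achieved locally.

At a point of $\Sigma$, the image of $(dh_1,\dots,dh_r)$ is either $\mathbb R^r$ or a hyperplane with strictly positive normal. Near this point we can therefore choose a subbundle of the tangent bundle which is mapped isomorphically onto hyperplanes $\mu^\perp$, where $\mu$ varies smoothly, $\mu_i>0$ and $\sum\mu_i=1$. Let $\xi$ be its unique section with
$$\xi h_i=\sum_l\mu_lh_l-h_i\qquad(1\le i\le r).$$
This satisfies (a) and (b).

Both conditions are convex. So we may patch the local fields together and average over $S_r$.

*Step 2:* By (a) and (b), the forward flow preserves $X$. Put $\sigma=\max_{i,j}|h_i-h_j|$, and choose $\varepsilon>0$ so that (b) holds on $X\cap\{\sigma\le\varepsilon\}$. On the compact set $X\cap\{\sigma\ge\varepsilon\}$ the function $h$ decreases at a definite rate, so every trajectory reaches $\{\sigma\le\varepsilon\}$ in bounded time. From then on $\sigma$ decays like $e^{-t}$.

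Since $\xi$ vanishes on $\Sigma$, which is cut out transversely, $|\xi|=O(\sigma)$ on $X$. The flow therefore converges uniformly as $t\to\infty$. It gives an equivariant deformation-retraction of $X$ onto $X\cap\Sigma$.

*Step 3:* Dilating $V$ rescales $h$ and leaves $\Sigma$ unchanged. By Sard's theorem we may assume that 1 is a regular value of $h|_\Sigma$. Then $X\cap\Sigma$ is a compact manifold with boundary, on which $S_r$ acts freely. □

**Corollary 3.2** *If $k>r(r-3)/2$, the $k$-dimensional complex $(S^1\vee S^1)^k$ does not occur in rank $r$.*

**Proof** Bestvina, Kapovich and Kleiner proved that the product of $k$ free groups of rank 2 cannot act properly discontinuously on a contractible manifold of dimension less than $2k$ ([2], Theorem 1 and Corollary 17). Our complex is aspherical with this fundamental group. If it occurs in rank $r$, apply their theorem to the universal cover of the interior of the manifold in Theorem 0.3. This gives $2k\le r(r-3)+1$, and $r(r-3)$ is even. □

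## 4 Nearly Rigid Configurations

Let $r\ge3$, and let $H$ be the space of real $r\times r$ matrices with zero diagonal. Fix $M\in H$ with all off-diagonal entries positive, and define $\Lambda:H\to\mathbb R^{2r}$ by
$$\Lambda(Y)=\big((MY)_{11},\dots,(MY)_{rr},\,-(YM)_{11},\dots,-(YM)_{rr}\big).$$
A relation $\sum_j\alpha_j(MY)_{jj}=\sum_i\beta_i(YM)_{ii}$ holds on $H$ exactly when $\alpha_j=\beta_i$ for all $i\ne j$, that is, when all the coefficients are equal. So the image of $\Lambda$ is the hyperplane on which the coordinates sum to zero. Put
$$N_M=\ker\Lambda,\qquad q_M(Y)=\operatorname{tr}(Y^2M).$$
The dimension of $N_M$ is $r^2-3r+1$.

**Proposition 4.1** *For each $i$ let $\psi_i$ be a convex $C^2$ function on $H$ which depends only on the $i$-th row. Let $F$ be the restriction of $q_M-\sum_i\psi_i$ to $N_M$. If $\Omega=\{F\ge0\}$ is compact and non-empty, and 0 is a regular value of $F$, then $\Omega$ occurs in rank $r$ with $2r$ rows.*

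**Proof** *Step 1: The configuration.* Choose $R$ so that all entries of all matrices in $\Omega$ lie in $(-R,R)$. Let $\mathcal B_i$ be the compact set of affine functions tangent to $\psi_i$ at points of the cube $|Y_{kl}|\le R$. On this cube $\psi_i=\max_{\beta\in\mathcal B_i}\beta$. Each $\beta\in\mathcal B_i$ has the form $\beta_0+\sum_{j\ne i}\beta_jY_{ij}$.

Choose non-empty finite subsets $\mathcal B_i'\subset\mathcal B_i$ and a small $\delta>0$, and put $L=I+\delta RJ$. For the row vectors in (1) take the $2r$ rows of $L$ and $M$. For the column vectors take the columns of $L$, together with one vector $v_{i,\beta}$ for each $i$ and each $\beta\in\mathcal B'_i$, given by
$$(v_{i,\beta})_i=-\delta^2\beta_0,\qquad (v_{i,\beta})_j=M_{ji}+\delta\beta_j\quad(j\ne i).$$
We study the matrices $A$ which satisfy the inequalities in (1). All estimates below are uniform in the choice of the $\mathcal B_i'$.

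*Step 2: Every solution is near the identity.* (Compare [5], Corollary 4.7, where extra rows and columns are used to isolate one factorisation.) The matrices $P=LA$ and $Q=A^{-1}L$ are non-negative. Their product $L^2=I+O(\delta)$ has diagonal entries at least 1. So for each $i$ there is $k(i)$ with $P_{i,k(i)}Q_{k(i),i}\ge1/r$.

If $k(i)=k(j)$ with $i\ne j$, then $(PQ)_{ij}(PQ)_{ji}\ge r^{-2}$, which is impossible for small $\delta$. After permuting and rescaling the columns of $A$, we may thus assume that $k(i)=i$ and $P_{ii}=1$. Then $Q_{ii}\ge1/r$, so $P_{ji}\le r(PQ)_{ji}=O(\delta)$ for $j\ne i$. Hence $A=I+O(\delta)$. Rescaling once more, we see that each class of solutions has a representative
$$A=I+\delta Y,$$
with $Y$ in a bounded subset of $H$ independent of $\delta$. For small $\delta$, distinct $Y$ in a bounded set give distinct classes.

*Step 3: The inequalities.* For bounded $Y$ and small $\delta$, the following are automatically positive: the off-diagonal entries of $MA$, the diagonal entries of $LA$ and $A^{-1}L$, and all entries of $A^{-1}v_{i,\beta}$ except the $i$-th. Since $A^{-1}=I-\delta Y+\delta^2Y^2+O(\delta^3)$, the remaining entries are
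$$\begin{aligned}
(MA)_{jj}&=\delta(MY)_{jj},\\
(A^{-1}v_{i,\beta})_i&=-\delta(YM)_{ii}+\delta^2\big((Y^2M)_{ii}-\beta(Y)\big)+O(\delta^3),\\
(LA)_{ij}&=\delta(R+Y_{ij})+O(\delta^2)\qquad(i\ne j),\\
(A^{-1}L)_{ij}&=\delta(R-Y_{ij})+O(\delta^2)\qquad(i\ne j).
\end{aligned}$$
The error bounds hold in the $C^1$ norm.

If the first two lines are non-negative, every coordinate of $\Lambda(Y)$ is at least $-O(\delta)$. These coordinates sum to zero, so $\Lambda(Y)=O(\delta)$. Fix a complement $N'$ of $N_M$ in $H$, and write $Y=Y_0+\delta Z$ with $Y_0\in N_M$ and $Z\in N'$. Then all solutions $(Y_0,Z)$ lie in a ball $B$ independent of $\delta$.

Divide the first two lines by $\delta^2$ and the last two by $\delta$. Let $\delta\to0$, and let $\mathcal B'_i$ tend to $\mathcal B_i$. The resulting families of functions on $B$ converge, in the sense of 2.2, to the family $\mathcal G$ consisting of
$$(MZ)_{jj},\qquad -(ZM)_{ii}+(Y_0^2M)_{ii}-\beta(Y_0)\quad(\beta\in\mathcal B_i),\qquad R\pm(Y_0)_{ij}.$$

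*Step 4: The limit.* Let $g_1,\dots,g_{2r}$ be the functions of the first two kinds, with $\beta$ replaced by $\psi_i$. Their sum is $F(Y_0)$. For fixed $Y_0$ they identify $N'$ with the affine hyperplane $\sum g_k=F(Y_0)$. Enlarging $B$ if necessary, we conclude that $S(\mathcal G)$ lies in its interior, and
$$S(\mathcal G)\cong\Big\{(Y_0,g):Y_0\in\Omega,\ g\ge0,\ \sum_kg_k=F(Y_0)\Big\}.$$
Moving $g$ linearly to the point with equal coordinates shows that $S(\mathcal G)\simeq\Omega$.

We check that $\mathcal G$ is regular. The functions $R\pm(Y_0)_{ij}$ do not vanish on $S(\mathcal G)$. If the function indexed by $\beta\in\mathcal B_i$ vanishes at a point of $S(\mathcal G)$, then $\beta(Y_0)=\psi_i(Y_0)$. Since $\beta\le\psi_i$ everywhere, the two have the same differential there. So it suffices to find a direction which increases every $g_k$ that vanishes. If $F(Y_0)>0$, move $g$ towards the point with equal coordinates. If $F(Y_0)=0$, move $Y_0$ so as to increase $F$, and share the increase equally among the $g_k$.

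By 2.2, for suitable $\delta$ and $\mathcal B'_i$ the space of classes of solutions is homotopy-equivalent to $\Omega$. In particular a solution $A$ exists. Hence $wv=(wA)(A^{-1}v)\ge0$ for all our rows $w$ and columns $v$, and (1) applies. □

We now remove the convexity. A *model* consists of a finite-dimensional vector space $E$, a quadratic form $q$ on $E$, and linear maps $\pi_1,\dots,\pi_r$ from $E$ to Euclidean spaces whose kernels have zero intersection. It is *exact* if, for some $M$ as above, $E$ can be identified with $N_M$ in such a way that $q=q_M$ and $\pi_i$ depends only on the $i$-th row. It is *admissible* if it is a limit of exact models on the same spaces, and the form
$$D(z)=\sum_i|\pi_iz|^2-q(z)$$
is positive semi-definite. We then write $E_0$ for the kernel of $D$.

**Proposition 4.2** *Given an admissible model, let $f_1,\dots,f_r$ be any semi-algebraic $C^2$ functions for which*
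$$K=\Big\{z\in E_0:\sum_if_i(\pi_iz)\ge0\Big\}$$
*is compact and non-empty. Then $K$ occurs in rank $r$ with $2r$ rows.*

**Proof** Choose $R$ with $|\pi_iz|\le R$ for all $z\in K$ and all $i$. Let $\chi$ be a compactly supported semi-algebraic $C^2$ function equal to 1 for $|u|\le R+1$. Replace each $f_i(u)$ by
$$\chi(u)f_i(u)-C\max(|u|^2-R^2,0)^3.$$
For large $C$ this does not alter $K$. Indeed the sum $f=\sum f_i\circ\pi_i$ is unchanged on $K$, has not increased where all $|\pi_iz|\le R+1$, and is negative elsewhere. Now $f\to-\infty$ at infinity in $E$, and the Hessians of the $f_i$ are bounded above. By (S1) and (S2), after adding a small positive constant to $f_1$ we may also assume that 0 is a regular value of $f|_{E_0}$.

For small $\varepsilon>0$ the functions $\psi_i(u)=|u|^2-\varepsilon f_i(u)$ are convex, and
$$F:=q-\sum_i\psi_i\circ\pi_i=\varepsilon f-D.$$
Write $z=z_0+\sqrt\varepsilon\,z_1$, with $z_0\in E_0$ and $z_1$ in a fixed complement. Then
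$$\varepsilon^{-1}F=f(z_0+\sqrt\varepsilon\,z_1)-D(z_1).$$
In these coordinates the sets $\{F\ge0\}$ are uniformly bounded, and $\varepsilon^{-1}F$ converges in $C^1$ on compact sets to $f(z_0)-D(z_1)$. This limit has 0 as a regular value, and the set where it is non-negative deformation-retracts onto $K$. By 2.2 we can fix $\varepsilon$ so that $\{F\ge0\}\simeq K$ and 0 is a regular value of $F$.

Finally, keep the $\psi_i$ and replace $(q,\pi_i)$ by a nearby exact model. Since the $\psi_i$ grow like $|u|^6$, the sets $\{F\ge0\}$ stay uniformly bounded. So both properties of $F$ persist, by 2.2, and 4.1 applies. □

## 5 Factorisation of stochastic matrices of rank 4

**Proposition 5.1** *Let $f_1,f_2,f_3$ be semi-algebraic $C^2$ functions on $\mathbb R^2$. If the set*
$$\{(u_1,u_2,u_3,t)\in\mathbb R^4:f_1(u_1,t)+f_2(u_2,t)+f_3(u_3,t)\ge0\} \tag{2}$$
*is compact and non-empty, it occurs in rank 4 with 8 rows.*

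**Proof** Let $M_{12}=M_{21}=M_{34}=M_{43}=\mu>2$, and let the other off-diagonal entries of $M$ be 1. The five-dimensional space $N_M$ consists of the matrices
$$Y=\begin{pmatrix}
0&\frac{-2y+\beta+\gamma}{\mu}&y+x+\alpha-\gamma&y-x-\alpha-\beta\\[2pt]
\frac{-2y-\beta-\gamma}{\mu}&0&y-x-\alpha+\beta&y+x+\alpha+\gamma\\[2pt]
y+x-\alpha+\gamma&y-x+\alpha-\beta&0&\frac{-2y+\beta-\gamma}{\mu}\\[2pt]
y-x+\alpha+\beta&y+x-\alpha-\gamma&\frac{-2y-\beta+\gamma}{\mu}&0
\end{pmatrix}.$$
In $\operatorname{tr}(Y^2M)$, separate the terms in which the entry of $M$ is $\mu$ from those in which it is 1. Using the equations of $N_M$ in the latter, we find
$$\begin{aligned}
q_M&=\mu\big[(Y_{13}+Y_{24})(Y_{32}+Y_{41})+(Y_{14}+Y_{23})(Y_{31}+Y_{42})\big]-4\mu(Y_{12}Y_{21}+Y_{34}Y_{43})\\
&=8\mu(y^2+\alpha^2-x^2)+\tfrac8\mu(\beta^2+\gamma^2-4y^2).
\end{aligned}$$
Put $\theta=(2\mu-8/\mu)^{1/2}$ and $t=\theta y$, and use $(x,\alpha,\beta,\gamma,t)$ to identify $N_M$ with $E=\mathbb R^5$. Then
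$$q_M=8\mu(\alpha^2-x^2)+\tfrac8\mu(\beta^2+\gamma^2)+4t^2.$$
Define
$$\begin{aligned}
u_1&=Y_{13}-Y_{14}=2x+2\alpha+\beta-\gamma,&u_2&=Y_{24}-Y_{23}=2x+2\alpha-\beta+\gamma,\\
u_3&=Y_{31}-Y_{32}=2x-2\alpha+\beta+\gamma,&u_4&=Y_{42}-Y_{41}=2x-2\alpha-\beta-\gamma.
\end{aligned}$$
Let $t_i$ be $\theta$ times the mean of the two entries whose difference is $u_i$. Thus $t_i=t+\theta(\pm\beta\pm\gamma)/2$. The maps $\pi_i=(u_i,t_i)$ define an exact model.

As $\mu\to2$ we have $\theta\to0$, and these models converge to the one with
$$q=16\alpha^2-16x^2+4\beta^2+4\gamma^2+4t^2,\qquad\pi_i=(u_i,t).$$
Since $\sum u_i^2=16x^2+16\alpha^2+4\beta^2+4\gamma^2$, its form $D$ is $32x^2$. So it is admissible, and $u_1,u_2,u_3,t$ are coordinates on $E_0=\{x=0\}$. Apply 4.2 with $f_4=0$. □

We next show that the sets (2) realise all 2-complexes. By the *grid* in $\mathbb R^k$ we mean the cubical complex with vertex set $(2\mathbb Z)^k$. The centres of its cells are the points of $\mathbb Z^k$, and the dimension of a cell is the number of odd coordinates of its centre.

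Let $\Gamma$ be the 1-skeleton of the box $[0,2n]\times[0,2]\times[0,2]$. A *programme* is a sequence of $N$ instructions. Each is either "renew $e$", for an edge $e$ of the box, or "fill $s$", for a square $s$ of the box. It determines a subcomplex $X$ of the grid in $\mathbb R^4$ as follows. Start with $\Gamma\times[0,2N]$. If the $b$-th instruction is "renew $e$", delete the interior of the 2-cell $e\times[2b-2,2b]$. If it is "fill $s$", add the 2-cell $s\times\{2b\}$.

**Lemma 5.2** *Every connected complex $K$ of dimension at most 2 is homotopy-equivalent to the complex of a programme, for all large $n$.*

**Proof** We may take $K$ to be the 2-complex of a finite group presentation. Let $X_b$ be the part of $X$ with last coordinate at most $2b$. We follow the homotopy-type of $X_b$, together with the map $\iota:\Gamma\to X_b$ given by its final slice.

Filling $s$ attaches a 2-cell along $\iota(\partial s)$. Renewing $e$ attaches a new 1-cell joining the ends of $\iota(e)$, and redefines $\iota(e)$ to be this cell. Suppose that we renew $e$ and then fill a square $s$ containing $e$. The two new cells can be collapsed. So the homotopy-type is unchanged, and the only effect is to replace $\iota(e)$ by the image of the path round the other three sides of $s$. We call this *rerouting $e$ round $s$*.

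Begin by filling all squares parallel to the first axis, and the square at one end of the box. These form a disc containing $\Gamma$, so the space is now contractible. From here on we represent the space by a complex with one vertex, and $\iota$ by a labelling of the oriented edges of $\Gamma$ by elements of its fundamental group. At present all labels are 1.

Call the edges parallel to the third axis *posts*, and orient them upwards. They stand in two rows. The posts of the front row are the *registers* $0,1,\dots,n$. Let $s_0$ be the square between registers 0 and 1, and let $e_0$ be its top edge, oriented from 0 to 1. All horizontal edges other than $e_0$ will keep the label 1. Rerouting a post round a square other than $s_0$ therefore gives it the label of the opposite post. By passing along the back row, we can copy the label of any register to any other, without affecting $e_0$ or the remaining registers.

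Renew one register for each generator $g$ of the presentation, using registers numbered 4 and above. The space becomes a wedge of circles, and these registers hold the generators. Register 3 will always hold 1, and register 2 is used to accumulate a word.

Suppose that $x,y,z$ are held in registers numbered 2 and above. Copy $x$ and $y$ to registers 0 and 1, and reroute $e_0$ round $s_0$. Its label becomes $x^{-1}y$. Next copy $z$ to register 0, and reroute register 1 round $s_0$. Its label becomes $zx^{-1}y$, which we copy to register 2. Taking $(x,y)=(1,g)$ or $(g,1)$, we can multiply the label of register 2 by $g^{\pm1}$. Starting from 1, we can therefore make it any relator $w$.

Now use $x=y=1$ to restore the label 1 to $e_0$ and to register 0. Copy $w$ to register 1, and fill $s_0$. This attaches a 2-cell along $w$. Repeating the process for each relator produces $K$. □

**Lemma 5.3** *The complex $X$ of a programme is homotopy-equivalent to a compact set of the form (2). So is any finite disjoint union of such complexes with the same box.*

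**Proof** We first define $f_i(a,\tau)$ for integers $a,\tau$. Put $f_i(a,\tau)=-20$ if $a$ lies outside the $i$-th side of the box or $\tau\notin[0,2N]$. Otherwise put $f_i(a,\tau)=7/3$ for $a$ even and $-8/3$ for $a$ odd, with the following corrections for $i=1,2,3$:

- if the $b$-th instruction renews the edge with centre $(e_1,e_2,e_3)$, subtract 1 from $f_i(e_i,2b-1)$;
- if it fills the square with centre $(s_1,s_2,s_3)$, add 1 to $f_i(s_i,2b)$.

Let $f=\sum f_i(u_i,t)$. Before correction, $f$ takes the values $7,2,-3,-8$ over the centres of the vertices, edges, squares and cubes of the box. A correction changes $f$ by 3 at the centre named in the instruction, and by at most 2 elsewhere. If one of the $f_i$ equals $-20$, then $f<0$. So a cell of the grid in $\mathbb R^4$ belongs to $X$ exactly when $f\ge0$ at its centre.

Extend each $f_i$ bilinearly over the unit squares. Then $\{f\ge0\}$ is compact. The value $f_i(a,\tau)$ does not decrease when an odd argument is replaced by an adjacent even one. It follows that in each cell of the grid, $f$ is non-decreasing along rays from the centre. Hence $X\subset\{f\ge0\}$. Projecting radially from the centres of the cells not in $X$, in order of decreasing dimension, deformation-retracts $\{f\ge0\}$ onto $X$.

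To make the functions $C^2$, let $\sigma$ be the homeomorphism of $\mathbb R$ with $\sigma(k+s)=k+6s^5-15s^4+10s^3$ for $k\in\mathbb Z$ and $0\le s\le1$. Its first two derivatives vanish at the integers. So $f_i(\sigma(u),\sigma(t))$ is $C^2$. It is piecewise polynomial and constant outside a compact set, and hence semi-algebraic. The substitution changes $\{f\ge0\}$ by a homeomorphism.

For a disjoint union, run the programmes in disjoint time intervals with even endpoints, and put $f_i=-20$ at all other integer times. □

**Proof of Theorem 0.1** By 5.1, 5.2 and 5.3, every complex of dimension at most 2 occurs in rank 4 with 8 rows. By 3.2, $(S^1\vee S^1)^3$ does not occur in rank 4. □

**Corollary 5.4** *No algorithm decides, given a rational stochastic matrix $T$ of rank 4 with 8 rows, whether $SF_4(T)$ is simply connected.*

**Proof** From $T$ one can compute a triangulation of $SF_4(T)$, regarded as the semi-algebraic image of the set of factorisations under generating invariants of $S_4$ (see [1]). Given a finite presentation, search through all $T$ and all finite sequences of Tietze transformations for a connected $SF_4(T)$ whose fundamental group has that presentation. The search ends, by Theorem 0.1 and 2.4. An algorithm as in the statement would therefore decide whether a finitely presented group is trivial, contrary to the theorem of Adian and Rabin [9]. □

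## 6 Matrices of High Rank

Call a set *polyhedral* if it is a finite union of closed convex polyhedra. Such a set $\bigcup_\alpha\bigcap_\beta\{\ell_{\alpha\beta}\le0\}$, with the $\ell_{\alpha\beta}$ affine, is the zero set of the non-negative semi-algebraic $C^2$ function
$$\prod_\alpha\sum_\beta\max(\ell_{\alpha\beta},0)^3. \tag{3}$$
Our first step uses an array of variables constrained along its rows and columns. Arrays of this kind also appear in [3], where each entry costs a vertex of the intermediate polytope. Here only each row and each column does.

**Lemma 6.1** *Let $K$ be the set of $p\times q$ matrices in which each row and each column lies in its own prescribed polyhedral set. If $K$ is compact and non-empty, it occurs in every rank $r\ge p+q+1$.*

**Proof** After adding rows which are required to be zero, we may assume that $r=p+q+1$. Take $M=J-I$. Then $N_M$ consists of the matrices in $H$ with zero row and column sums, and on it $q_M(Y)=-\operatorname{tr}Y^2$. Let $\pi_i$ be the $i$-th row. This exact model has
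$$D(Y)=\tfrac12\sum_{i,j}(Y_{ij}+Y_{ji})^2,$$
so it is admissible, and $E_0$ consists of the skew matrices with zero row sums.

Such a matrix is determined by its leading $(r-1)\times(r-1)$ block, which is an arbitrary skew matrix. Requiring this block to be $\begin{pmatrix}0&Z\\-Z^t&0\end{pmatrix}$ with $Z\in K$ imposes one polyhedral condition on each of the first $r-1$ rows. Apply 4.2, taking for $-f_i$ the corresponding function (3), and $f_r=0$. □

A *constraint* of size $w$ is the requirement that a specified list of $w$ real variables lie in a given polyhedral set.

**Lemma 6.2** *Consider a system of constraints on $N$ variables, each constraint of size at most $w$, in which each variable appears in at most four constraints. If its solution set is compact and non-empty, it occurs in every rank $r\ge12(w+\lceil\sqrt N\rceil)+2$.*

**Proof** Let $s=w+\lceil\sqrt N\rceil$. The sizes of the constraints sum to at most $4N$. Collect the constraints greedily into groups of total size less than $2s$, all but the last of total size at least $s$. There are $p\le4s+1$ groups. Each variable shares a group with fewer than $8s$ others. So we can colour the variables with $q=8s$ colours in such a way that those appearing in any one group have different colours.

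Form a $p\times q$ matrix of new variables. Its $(g,h)$ entry is a copy of the variable of colour $h$ appearing in group $g$, and is required to be zero if there is none. On row $g$ impose the constraints of group $g$. On column $h$ require that copies of the same variable be equal. All copies of a variable lie in one column, and by compactness every variable has a copy. So the resulting set of matrices is homeomorphic to the solution set. Apply 6.1. □

Thus we must describe an arbitrary polyhedron in $\mathbb R^n$, up to homotopy, using $O(n)$ variables and constraints of size $O(\sqrt n)$. The only large constraints will be *sorters*, which say that one list of variables is the decreasing rearrangement of another. This is a polyhedral condition. In a *network* of sorters, each input of a sorter is one of the data, a constant, or an output of an earlier sorter, and no variable is used as an input twice. The next lemma is a double application of Leighton's columnsort [7]; we include the argument.

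**Lemma 6.3** *There is a network which sorts any $n$ numbers in $[-1,2]$, whose sorters each have size $O(\sqrt n)$ and have total size $O(n)$.*

**Proof** Pad the list with copies of $-1$ to length $2s^3$, where $s$ is minimal. Then carry out four rounds.

1. Divide the list into $s$ groups of length $2s^2$, and sort each.
2. Deal each sorted group cyclically into $s$ new groups, and sort each new group. Interleave the results, listing all the first elements, then all the second elements, and so on.
3. Sort the consecutive blocks of length $2s^2$.
4. Sort the blocks obtained from these by a shift of $s^2$ places.

Sorting commutes with non-decreasing maps, so it suffices to check the procedure on lists of zeros and ones. The numbers of ones in any two of the new groups differ by at most $s$. After round 2 the list therefore consists of ones, then a window of length at most $s^2$, then zeros. Sorting consecutive blocks preserves this form, and the window lies within a block of round 3 or of round 4. So the list ends up sorted.

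These sorters have size $O(n^{2/3})$ and total size $O(n)$. Replace each of them by a network of the same kind. The new sorters have size $O(n^{4/9})$, and their total size is still $O(n)$. □

**Theorem 6.4** *There is an absolute constant $C$ such that every non-empty compact polyhedral set $K\subset\mathbb R^n$ occurs in every rank $r\ge C\sqrt n$.*

**Proof** *Step 1: We replace $K$ by a subcomplex of a fixed triangulation.* Let $\mathcal T$ be the barycentric subdivision of the grid in $\mathbb R^n$. Its vertex set is $\mathbb Z^n$.

The function $g$ given by (3) for $K$ is proper. By (S1) and (S2), for small $\varepsilon>0$ the function $\gamma=\varepsilon-g$ has 0 as a regular value, and $\{\gamma\ge0\}\simeq K$. Let $\gamma'$ be the piecewise linear interpolation of $\gamma$ on a rescaled copy of $\mathcal T$. The simplices have only finitely many shapes. So on any ball, the supremum and the Lipschitz constant of $\gamma-\gamma'$ tend to zero with the mesh. By 2.1, applied with the gradient field of $\gamma$, we have $\{\gamma'\ge0\}\simeq K$ when the mesh is small.

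The set $\{\gamma'\ge0\}$ deformation-retracts linearly onto the full subcomplex spanned by the vertices at which $\gamma\ge0$. We may therefore assume that $K$ is the full subcomplex of $\mathcal T$ on a finite set $G\subset\mathbb Z^n$.

*Step 2: Barycentric coordinates are obtained by sorting.* For $x\in\mathbb R^n$ put $y_i=\operatorname{dist}(x_i,2\mathbb Z)$. Let $y_{(1)}\ge\dots\ge y_{(n)}$ be these numbers in decreasing order, and set $y_{(0)}=1$, $y_{(n+1)}=0$ and
$$\lambda_j=y_{(j)}-y_{(j+1)}\qquad(0\le j\le n).$$
If $\lambda_j>0$, the set $I_j$ of indices of the $j$ largest $y_i$ is well defined. Let $v_j\in\mathbb Z^n$ be obtained by rounding $x_i$ to the nearest odd integer for $i\in I_j$, and to the nearest even integer for $i\notin I_j$. These points $v_j$ are the centres of a chain of cells, and $x=\sum\lambda_jv_j$. So the $\lambda_j$ are the barycentric coordinates of $x$ in $\mathcal T$.

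Let $\eta=1/(2n+2)$, and put
$$\Omega=\{x:\text{for each }j,\text{ either }\lambda_j\le\eta\text{ or }v_j\in G\}.$$
This is a closed set containing $K$, and lies in some cube $[-R,R]^n$. At each of its points the vertices outside $G$ have total weight at most $1/2$. Reducing their weights linearly to zero, and increasing the others in proportion, deformation-retracts $\Omega$ onto $K$.

*Step 3: The vertices are identified by sorting again.* Choose real numbers $\kappa_1,\dots,\kappa_n$ linearly independent over $\mathbb Q$, so that $\nu(v)=\sum\kappa_iv_i$ is injective on $\mathbb Z^n$. Choose continuous piecewise linear functions $o$ and $e$ on $[-R,R]$ such that

- $o(s)$ is the odd integer nearest to $s$ whenever $\operatorname{dist}(s,2\mathbb Z)\ge\eta$;
- $e(s)$ is the even integer nearest to $s$ whenever $\operatorname{dist}(s,2\mathbb Z)\le1-\eta$.

For $x\in[-R,R]^n$ put
$$y'_i=y_i+\delta\kappa_i\big(o(x_i)-e(x_i)\big),$$
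where $\delta>0$ is so small that always $|y'_i-y_i|\le\eta/2$. Let $y'_{(j)}$ be the decreasing rearrangement of the $y'_i$, and define
$$s_0=\sum_i\kappa_ie(x_i),\qquad s_j=s_{j-1}+\delta^{-1}\big(y'_{(j)}-y_{(j)}\big).$$

Suppose that $\lambda_j>\eta$. Then $y_i>\eta$ for $i\in I_j$, and $y_i<1-\eta$ for $i\notin I_j$. Moreover, $I_j$ also indexes the $j$ largest $y'_i$. Hence
$$s_j=s_0+\delta^{-1}\sum_{i\in I_j}(y'_i-y_i)=\sum_{i\in I_j}\kappa_io(x_i)+\sum_{i\notin I_j}\kappa_ie(x_i)=\nu(v_j).$$
It follows that $\Omega$ is the set of $x\in[-R,R]^n$ such that
$$y_{(j)}-y_{(j+1)}\le\eta\quad\text{or}\quad s_j\in\nu(G)\qquad(0\le j\le n). \tag{4}$$

*Step 4: We count variables and constraints.* Take as variables the $x_i$, $y_i$, $y'_i$ and $s_j$, the partial sums of $s_0$, and the variables of two networks from 6.3, sorting $y$ and $y'$. There are $O(n)$ of them. The constraints are:

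- for each $i$, one which confines $x_i$ to $[-R,R]$ and defines $y_i$ and $y_i'$;
- the recursions for the partial sums and for the $s_j$;
- the sorters and their constants;
- the conditions (4).

All are polyhedral. The sorters have size $O(\sqrt n)$, and the others have size at most 4. Each variable appears in at most four constraints; the maximum is attained by $y_{(j)}$, which appears in a sorter, in the definition of $s_j$ and twice in (4). The solution set is the graph of a continuous map on $\Omega$. Now apply 6.2. □

**Proof of Theorem 0.2** The upper bound is 3.2. A complex of dimension $k$ embeds as a polyhedral set in $\mathbb R^{2k+1}$, so 6.4 gives $u(r)\ge cr^2$ for all large $r$.

For the finitely many remaining $r\ge4$ it suffices, after decreasing $c$, to know that $u(r)\ge2$. If $T$ has rank $r$, consider a factorisation of size $r+1$ of the block diagonal matrix $T\oplus(1)$. Each of its non-negative rank-one terms is supported in one block, and by rank exactly one belongs to the second. So $SF_{r+1}(T\oplus(1))\cong SF_r(T)$. Thus $u$ is non-decreasing, and $u(4)=2$. □

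**Remark 6.5** The upper bound of Theorem 0.2 is attained for $r=4$. The constant $c$ given by our proof is small, and we do not know the exact value of $u(r)$ for any $r\ge5$.
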